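\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\Ave}{Ave}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Real}{Re}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]

\title{Emergence of Wavelets in Tight Frames\\ that Separate Scale-Invariant Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filters learned on images look like wavelets. We prove that an optimal layer must compute wavelet coefficients, for models of images invariant to translations, rotations and dilations. The layer applies an absolute value to an arbitrary tight frame, and maximizes the ratio of total between-class to total within-class variance. Images are mixing superpositions of square-integrable objects with independent Gaussian contrasts. We treat two problems: separating one such non-Gaussian class from the Gaussian class of same spectrum, and separating any number of classes with different kurtoses and bounded sixth moments, in the limit of dense superpositions. In both, as the resolution increases, frames are asymptotically optimal if and only if their atoms approach translated, rotated and dilated copies of a compact family of optimal wavelets, in the mean-square sense of their responses. For dense superpositions of random intervals, this family is explicit: it consists of the phases of the analytic Cauchy wavelet $(1-it)^{-2}$. For random discs against Gaussian noise, a non-radial wavelet is optimal.
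\end{abstract}

\section{Introduction}

Localized oscillatory filters appear when sparse codes or independent components are learned on images \citep{olshausen,bell}, and in the first layer of image classifiers \citep{alexnet}. \citet{zarka} observed them in rectified tight frames trained to separate classes. They then replaced all learned spatial filters by fixed wavelets, and still reached the accuracy of ResNet-18. This raises two mathematical questions. Does a wavelet frame separate classes as well as the best learned frame? And must the best learned frame be a wavelet frame?

Scale invariance has been proposed as an explanation since \citet{field}. At second order it cannot suffice, because a stationary covariance is diagonal in the Fourier basis. \citet{liatick} obtain multiscale codes by requiring the symmetries from the code itself, and \citet{hadji} explain band-pass filters from an imposed convolutional architecture. Wavelet bases have optimal approximation rates over Besov balls \citep{donoho93}, but a rate does not identify the optimizer. The comparison between learned filters and the systems of harmonic analysis is discussed by \citet{flesia}. For stable autoregressive processes, \citet{pad} find wavelets by numerical optimization. The closest explanation of localization is due to \citet{ingrosso} and \citet{lufkin}, who relate it to non-Gaussian statistics through the dynamics of a single neuron. We know of no theorem showing that an optimum over all frames must be a wavelet frame, for a stationary image model.

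This paper proves such theorems. No convolution, locality or multiscale structure is imposed on the frame. Section \ref{sec:sep} shows that invariance alone makes wavelet frames asymptotically optimal. Section \ref{sec:emerge} proves the converse for superpositions of objects, which extend the image models of \citet{mumford} to dependent positions, in the case of Gaussian contrasts. The objects need not oscillate or be smooth. Section \ref{sec:examples} studies indicator functions of intervals and discs.

The main contributions are:
\begin{itemize}
\item A characterization of asymptotically optimal tight frames as wavelet frames, in the mean-square sense. It holds for a non-Gaussian mixing superposition of objects against a Gaussian class (Theorem \ref{th:two}), and for several classes of dense superpositions under moment conditions (Theorem \ref{th:dense}).
\item An exact solution for dense superpositions of intervals. Optimal frames converge, at most positions and scales, to the continuous transform of a Cauchy wavelet with free phases (Theorem \ref{th:cauchy}).
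\end{itemize}
All results concern global optima of one layer, computed from the class distributions. We do not analyze a training algorithm.

\section{Separation of Scale-Invariant Classes}
\label{sec:sep}

\subsection{Tight Frames and Fisher Ratios}

\paragraph{Invariant classes}
Images are defined on $\R^D$, up to an additive constant. Let $G$ be the group of maps $g t = aRt+b$, with a scale $a>0$, an orthogonal matrix $R$ and a position $b\in\R^D$. It acts on filters by $f_g = a^{-D} f\circ g^{-1}$. We write
\[
d\lambda(g) = db\,\frac{da}{a}\,dR \quad\mbox{and}\quad d\mu(g)=a^{-D}\,d\lambda(g),
\]
where $dR$ is the uniform probability on $O(D)$. The measure $\mu$ is left invariant.

A power spectrum invariant by $G$ is proportional to $|\omega|^{-D}$, which for $D=2$ is the usual model of natural images. The variance of the response to a filter $f$ is then proportional to
\begin{equation}
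\label{norm}
\|f\|^2 = \frac1{|\mathbb S^{D-1}|}\int \frac{|\hat f(\omega)|^2}{|\omega|^D}\,d\omega = -\iint f(s)f(t)\log|s-t|\,ds\,dt .
\end{equation}
Here $\hat f(\omega)=\int f(t)e^{-i\omega\cdot t}dt$, and the second formula holds if $f$ is bounded, with compact support and zero integral. Let $\HH$ be the Hilbert space of real filters with $\|f\|<\infty$, and $(\cdot,\cdot)$ its inner product. Smooth compactly supported filters of zero integral are dense in $\HH$, and $\|f_g\|=\|f\|$. The condition $\|f\|<\infty$ is also the admissibility condition of wavelet theory. We keep $\lb\cdot,\cdot\rb$ and $\|\cdot\|_2$ for $L^2(\R^D)$.

An \emph{invariant class} is a family of centered random variables $\lb x,f\rb$, linear in $f\in\HH$, such that $\E\lb x,f\rb^2=\|f\|^2$ and the law of $\lb x,f_g\rb$ does not depend on $g$. We consider $C$ equiprobable invariant classes $x_c$, and write $\Ave_c=C^{-1}\sum_c$. They share the same mean and covariance, so only a non-linearity can separate their means.

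\paragraph{Rectified tight frames}
An image is observed on $[0,1]^D$, divided into $N^D$ pixels with $N\geq2$. Let $V_N$ be the space of functions supported in this cube, constant on pixels, with zero integral. A tight frame is a finite family $F=(f_m)_m$ of non-zero atoms of $V_N$ such that
\[
\sum_m \lb u,f_m\rb^2=\|u\|_2^2 \quad\mbox{for all } u\in V_N .
\]
The number of atoms is free. The layer computes $|Fx|=(|\lb x,f_m\rb|)_m$. The between-class and within-class variances of one coefficient are
\[
\sigma_B^2(f)=\Ave_c m_c(f)^2-\Big(\Ave_c m_c(f)\Big)^2,\qquad \sigma_W^2(f)=\|f\|^2-\Ave_c m_c(f)^2 ,
\]
with $m_c(f)=\E|\lb x_c,f\rb|$. If $\Sigma_B$ and $\Sigma_W$ are the between-class and within-class covariances of $|Fx|$, we maximize
\begin{equation}
\label{ratio}
J(F)=\frac{\Tr\Sigma_B}{\Tr\Sigma_W}=\frac{\sum_m\sigma_B^2(f_m)}{\sum_m\sigma_W^2(f_m)} .
\end{equation}
This ratio rewards both separation and concentration. It differs from the ratio $\Tr(\Sigma_W^{-1}\Sigma_B)$ reported by \citet{zarka}. The latter cannot select a frame of free size: it ignores the norms of atoms, never decreases when atoms are added, and any finite family can be rescaled and completed into a tight frame.

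A sequence of tight frames $F_N$ of $V_N$ is \emph{asymptotically optimal} if $J(F_N)/\sup_F J(F)\to1$ when $N\to\infty$, where the supremum is over all tight frames of $V_N$.

\subsection{Optimality of Wavelet Frames}

Appendix \ref{app:frames} verifies that all tight frames of $V_N$ have the same total variance
\begin{equation}
\label{energy}
\sum_m\|f_m\|^2=\log N ,
\end{equation}
which is proportional to the number of octaves. We write $\bar f_m=f_m/\|f_m\|$, and $p_m=\|f_m\|^2/\log N$ for the fraction of variance carried by $f_m$.

Let $\Psi$ be a compact set of unit vectors of $\HH$, independent of $N$. We say that $F_N$ is \emph{asymptotically a wavelet frame generated by $\Psi$} if to each atom we can associate $\psi^m\in\Psi$ and $g_m\in G$ so that
\begin{equation}
\label{wavelet}
\sum_m p_m\,\|\bar f_m-\psi^m_{g_m}\|^2\longrightarrow0 \quad\mbox{when } N\to\infty.
\end{equation}
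Replacing every atom by its wavelet $\|f_m\|\,\psi^m_{g_m}$ then changes $F_Nx$ with a vanishing relative mean-square error. The compactness of $\Psi$ is what makes this restrictive. For any precision, it allows us to replace $\Psi$ by a finite list of smooth compactly supported wavelets, which is the same for all $N$. The tight frame condition then spreads these wavelets over all positions and octaves.

\begin{proposition}
\label{prop:spread}
Suppose that (\ref{wavelet}) holds, and let $b_m$ and $a_m$ be the position and scale of $g_m$. If $m$ is drawn with probability $p_m$, then $\big(b_m,\ \log(1/a_m)/\log N\big)$ converges in law to the uniform distribution on $[0,1]^D\times[0,1]$.
\end{proposition}

Property (\ref{wavelet}) is measured on responses, and each octave has the same weight. It does not constrain $o(\log N)$ exceptional octaves, such as the finest ones, although they may contain most atoms. Nor does it exclude adding to an atom a high-frequency term of negligible variance. The limit of $J$ is insensitive to both.

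For a single filter we write $J(f)=\sigma_B^2(f)/\sigma_W^2(f)$ and $J_*=\sup_{\|f\|=1}J(f)$.

\begin{theorem}
\label{th:suff}
For each unit $\psi\in\HH$, there is a sequence of tight frames $F_N$ which is asymptotically a wavelet frame generated by $\{\psi\}$. For any invariant classes with $\inf_{\|f\|=1}\sigma_W^2(f)>0$, it satisfies $J(F_N)\to J(\psi)$. Moreover, $\sup_FJ(F)\leq J_*$ for all $N$, and $\sup_FJ(F)\to J_*$.
\end{theorem}

Learning a whole frame is thus asymptotically no better than choosing one wavelet. This is a symmetry argument, of the type used for covariant quantum measurements \citep{davies}. It gives no converse. If one class is Gaussian and the other is the same field multiplied by an independent global contrast, then all tight frames have the same ratio. To force wavelets, non-Gaussianity has to be local.

\section{Emergence of Wavelets}
\label{sec:emerge}

\subsection{Superpositions of Objects}

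We model an image as a sum of objects of shapes $\phi_i\in L^2(\R^D)$, placed by $g_i\in G$:
\begin{equation}
\label{objects}
x=\sum_i \xi_i\ \phi_i\circ g_i^{-1} .
\end{equation}
The contrasts $\xi_i$ are independent standard Gaussian variables, independent of the point process $\Pi=\{(g_i,\phi_i)\}_i$. Any random amplitude can be included in $\phi_i$. Let $g\Pi=\{(gg_i,\phi_i)\}_i$. We call $x$ an \emph{object class} if:
\begin{itemize}
\item $g\Pi$ has the law of $\Pi$ for all $g\in G$;
\item the intensity of $\Pi$ is $\mu\otimes\nu$, where $\nu$ is $\sigma$-finite and $\int\|\phi\|_2^2\,d\nu(\phi)=1$;
\item $\Pi$ is mixing: for all bounded measurable $Y$ and $Y'$, $\Cov(Y(\Pi),Y'(g\Pi))\to0$ when $g$ leaves every compact subset of $G$.
\end{itemize}
No mixing rate is required. A Poisson process of intensity $\mu\otimes\nu$ satisfies these conditions and defines a non-Gaussian class, of the type introduced by \citet{mumford}. Objects may also cluster, or have shapes that depend on their neighbors.

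Appendix \ref{app:objects} shows that (\ref{objects}) defines an invariant class. Given $\Pi$, the response $\lb x,f\rb$ is a centered Gaussian variable of variance
\begin{equation}
\label{Q}
Q(f)=\sum_i\lb f,\phi_i\circ g_i^{-1}\rb^2 ,\qquad\mbox{with } \E\, Q(f)=\|f\|^2 .
\end{equation}
It is a Gaussian scale mixture, as in the image statistics of \citet{wainwright}. The \emph{Gaussian class} is the invariant class obtained by setting $Q(f)=\|f\|^2$. In both cases
\begin{equation}
\label{mean}
m_c(f)=\sqrt{2/\pi}\ \E\sqrt{Q_c(f)},\quad\mbox{so}\quad (1-2/\pi)\|f\|^2\leq\sigma_W^2(f)\leq\|f\|^2 .
\end{equation}

A filter spread over many positions or scales sums many weakly dependent terms in (\ref{Q}). Its response is then nearly Gaussian in all classes, and does not separate them. This gives a first necessary condition.

\begin{proposition}
\label{prop:nec}
Suppose that each class is an object class or the Gaussian class. For any unit $\eta\in\HH$ and $\delta>0$, there exists $\delta'>0$ with the following property. For any $N$ and any tight frame with $J(F)\geq\delta$, the atoms such that $\sup_g|(\bar f_m,\eta_g)|\geq\delta'$ have a total weight $\sum p_m\geq\delta/6$.
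\end{proposition}

A frame that separates classes must therefore correlate with any given wavelet family. This excludes frames of atoms whose bandwidth becomes negligible relative to their center frequency.

\subsection{Characterization of Optimal Frames}

An atom can correlate with a wavelet and yet be a sum of several distant wavelets, or have a delocalized part. The next two theorems rule this out for optimal frames. The first one separates images from Gaussian noise of same spectrum.

\begin{theorem}
\label{th:two}
Let $x_1$ be an object class which is not Gaussian, and $x_2$ the Gaussian class. Then $J_*>0$, and there is a non-empty compact set $\Psi$ of unit maximizers of $J(f)$ such that a sequence of tight frames is asymptotically optimal if and only if it is asymptotically a wavelet frame generated by $\Psi$.
\end{theorem}

The proof, in Appendix \ref{app:main}, follows the concentration-compactness method \citep{lieb,brezis,lions}. By (\ref{mean}), a good filter minimizes $\E\sqrt{Q(f)}$. If it splits into two distant parts, their conditional variances add. Concavity shows that this cannot help, as for classical projection pursuit indices \citep{huber}. The loss is strict unless the two variances are proportional random variables, which mixing prevents.

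The second theorem needs no Gaussian class. The \emph{superposition of order $n$} of a class is the sum of $n$ independent copies, divided by $\sqrt n$. It models a dense texture. Let
\[
\gamma_c(f)=\E\lb x_c,f\rb^4-3\|f\|^4\quad\mbox{and}\quad K(f)=\Ave_c\Big(\gamma_c(f)-\Ave_{c'}\gamma_{c'}(f)\Big)^2 .
\]
For a unit filter, $K(f)$ is the variance of the kurtosis across classes.

\begin{theorem}
\label{th:dense}
Suppose that each of $x_1,\dots,x_C$ is an object class or the Gaussian class, that $\sup_{\|f\|=1}\E\lb x_c,f\rb^6<\infty$, and that $K_*=\sup_{\|f\|=1}K(f)>0$. At resolution $N$, replace each class by its superposition of order $n_N$, where $n_N\to\infty$ at any rate. Then
\[
n_N^2\,\sup_FJ(F)\longrightarrow \frac{K_*}{288\,(\pi-2)} .
\]
There is a non-empty compact set $\Psi$ of unit maximizers of $K$ such that a sequence of tight frames is asymptotically optimal if and only if it is asymptotically a wavelet frame generated by $\Psi$.
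\end{theorem}

\paragraph{Other criteria}
Both characterizations remain valid if we maximize $\Tr\Sigma_B$ alone, or if the absolute value is replaced by a ReLU applied to the sign-invariant frame $(f_m,-f_m)_m$, as in \citet{zarka}. Theorem \ref{th:two} also has an unsupervised version. The sparsity cost $(\log N)^{-1}\sum_m\|f_m\|\,\E|\lb x_1,f_m\rb|$ converges to its smallest possible limit if and only if (\ref{wavelet}) holds. These variants are verified at the end of Appendix \ref{app:main}.

\section{Optimal Wavelets for Intervals and Discs}
\label{sec:examples}

\paragraph{Random intervals}
Let $D=1$. The \emph{interval class of density $\theta$} is
\[
x=\theta^{-1/2}\sum_i\xi_i\,1_{[s_i,t_i]} ,
\]
where the endpoints form a Poisson process of intensity $\theta\,(t-s)^{-2}ds\,dt$ on $\{s<t\}$. It is an object class, and its superposition of order $n$ is the interval class of density $n\theta$. The objects are discontinuous and do not oscillate. Define
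\begin{equation}
\label{cauchy}
\psi^\alpha(t)=\frac2\pi\,\Real\frac{e^{i\alpha}}{(1-it)^2}=\frac2\pi\ \frac{(1-t^2)\cos\alpha-2t\sin\alpha}{(1+t^2)^2} .
\end{equation}
Since $\hat\psi^\alpha(\omega)=2e^{i\alpha}\omega e^{-\omega}$ for $\omega>0$, we have $\|\psi^\alpha\|=1$.

\begin{theorem}
\label{th:cauchy}
Let $\theta_1,\dots,\theta_C>0$ be not all equal, and let the integers $n_N$ tend to infinity. At resolution $N$, consider the interval classes of densities $n_N\theta_c$. A sequence of tight frames is asymptotically optimal if and only if it is asymptotically a wavelet frame generated by $\{\psi^\alpha:0\leq\alpha\leq2\pi\}$. In this case, for any continuous $\chi$ with compact support in $\R\times(0,\infty)$,
\begin{equation}
\label{micro}
\frac1{\log N}\int_{1/N}^1\int_0^1\bigg|\frac1a\sum_m\|f_m\|^2\,\chi\Big(\frac{b_m-b}a,\frac{a_m}a\Big)-\iint\chi(b',a')\,\frac{db'\,da'}{a'}\bigg|\,\frac{db\,da}a\longrightarrow0 .
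\end{equation}
\end{theorem}

The wavelet depends neither on the number of classes nor on their densities. Property (\ref{micro}) says that if we zoom at a typical position and scale, the atoms fill the time-scale plane with the measure of the continuous wavelet transform. Up to the phases, the convolutional structure is thus a consequence of optimality.

Although the model is real, all phases of one analytic wavelet are equally good. The even and odd filters form a quadrature pair, a structure which scattering networks impose by design. Appendix \ref{app:cauchy} explains it by expressing the kurtosis as a Schatten norm of a Hankel operator, through an identity of \citet{janson}. Optimal filters correspond to operators of rank one. Cauchy wavelets are also the extremizers of the Bergman space inequalities of \citet{kulikov}, where the analyzing function is itself a Cauchy wavelet.

Little is lost by not learning the wavelet. For the Haar wavelet $1_{[-1,0]}-1_{[0,1]}$, direct integration gives $\|f\|^2=4\log2$ and $I_4(f)=16\log2-10$, in the notation of Appendix \ref{app:cauchy}. By (\ref{expand}) and (\ref{hankel}), its frames reach about $87\%$ of the optimal ratio in the limit.

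\paragraph{Random discs}
Let $D=2$. A \emph{disc class} is a Poisson object class whose only shape is a multiple of the indicator of the unit disc. Centers and radii have an intensity proportional to $r^{-3}db\,dr$. Theorem \ref{th:two} applies at any density. We have no formula for its wavelets, but they need not inherit the symmetry of the objects.

\begin{proposition}
\label{prop:disc}
For a disc class against the Gaussian class, $J$ has a unit maximizer which is not radial about any point. It generates an asymptotically optimal sequence of tight frames.
\end{proposition}

The proof, in Appendix \ref{app:disc}, uses the M\"obius invariance of the disc model, which appears in \citet{freivogel}. It does not exclude that radial maximizers also exist.

\section{Conclusion}

For invariant classes, one wavelet asymptotically separates as well as any learned tight frame. For mixing superpositions of objects, against Gaussian noise or in the dense limit, optimal frames have to be wavelet frames in the mean-square sense. Local non-Gaussianity localizes the atoms, invariance makes all their copies equally good, and the tight frame condition distributes them over positions and scales.

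Several questions remain open. For arbitrary object classes at a fixed density, the only necessary condition we prove is Proposition \ref{prop:nec}. We do not know the optimal wavelets for discs, nor whether gradient descent reaches the optimum. It would also be important to characterize the second layer, where scattering networks learn their operators across channels.

\begin{thebibliography}{99}
\small
\bibitem[Bell and Sejnowski(1997)]{bell} A. J. Bell and T. J. Sejnowski. The ``independent components'' of natural scenes are edge filters. \emph{Vision Research}, 37, 1997.
\bibitem[Blum and Hanson(1960)]{blum} J. R. Blum and D. L. Hanson. On the mean ergodic theorem for subsequences. \emph{Bull. Amer. Math. Soc.}, 66, 1960.
\bibitem[Brezis and Lieb(1983)]{brezis} H. Brezis and E. H. Lieb. A relation between pointwise convergence of functions and convergence of functionals. \emph{Proc. Amer. Math. Soc.}, 88, 1983.
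\bibitem[Davies(1978)]{davies} E. B. Davies. Information and quantum measurement. \emph{IEEE Trans. Inform. Theory}, 24, 1978.
\bibitem[Donoho(1993)]{donoho93} D. L. Donoho. Unconditional bases are optimal bases for data compression and for statistical estimation. \emph{Appl. Comput. Harmon. Anal.}, 1, 1993.
\bibitem[Donoho and Flesia(2001)]{flesia} D. L. Donoho and A. G. Flesia. Can recent innovations in harmonic analysis `explain' key findings in natural image statistics? \emph{Network}, 12, 2001.
\bibitem[Field(1987)]{field} D. J. Field. Relations between the statistics of natural images and the response properties of cortical cells. \emph{J. Opt. Soc. Am. A}, 4, 1987.
\bibitem[Freivogel and Kleban(2009)]{freivogel} B. Freivogel and M. Kleban. A conformal field theory for eternal inflation? \emph{J. High Energy Phys.}, 2009.
\bibitem[Hadji and Wildes(2020)]{hadji} I. Hadji and R. P. Wildes. Why convolutional networks learn oriented bandpass filters: theory and empirical support. arXiv:2011.14665, 2020.
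\bibitem[Huber(1985)]{huber} P. J. Huber. Projection pursuit. \emph{Ann. Statist.}, 13, 1985.
\bibitem[Ingrosso and Goldt(2022)]{ingrosso} A. Ingrosso and S. Goldt. Data-driven emergence of convolutional structure in neural networks. \emph{Proc. Natl. Acad. Sci.}, 119, 2022.
\bibitem[Janson et~al.(1994)]{janson} S. Janson, H. Upmeier, and R. Wallst\'en. Schatten-norm identities for Hankel operators. \emph{J. Funct. Anal.}, 119, 1994.
\bibitem[Krizhevsky et~al.(2012)]{alexnet} A. Krizhevsky, I. Sutskever, and G. E. Hinton. ImageNet classification with deep convolutional neural networks. In \emph{NeurIPS}, 2012.
\bibitem[Kulikov(2022)]{kulikov} A. Kulikov. Functionals with extrema at reproducing kernels. \emph{Geom. Funct. Anal.}, 32, 2022.
\bibitem[Li and Atick(1994)]{liatick} Z. Li and J. J. Atick. Toward a theory of the striate cortex. \emph{Neural Computation}, 6, 1994.
\bibitem[Lieb(1983)]{lieb} E. H. Lieb. Sharp constants in the Hardy--Littlewood--Sobolev and related inequalities. \emph{Ann. of Math.}, 118, 1983.
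\bibitem[Lions(1984)]{lions} P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 1, 1984.
\bibitem[Lufkin et~al.(2024)]{lufkin} L. Lufkin, A. Saxe, and E. Grant. Nonlinear dynamics of localization in neural receptive fields. In \emph{NeurIPS}, 2024.
\bibitem[Mumford and Gidas(2001)]{mumford} D. Mumford and B. Gidas. Stochastic models for generic images. \emph{Quart. Appl. Math.}, 59, 2001.
\bibitem[Olshausen and Field(1996)]{olshausen} B. A. Olshausen and D. J. Field. Emergence of simple-cell receptive field properties by learning a sparse code for natural images. \emph{Nature}, 381, 1996.
\bibitem[Pad and Unser(2015)]{pad} P. Pad and M. Unser. Optimality of operator-like wavelets for representing sparse AR(1) processes. \emph{IEEE Trans. Signal Process.}, 63, 2015.
\bibitem[Triebel(1983)]{triebel} H. Triebel. \emph{Theory of Function Spaces}. Birkh\"auser, 1983.
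\bibitem[Wainwright and Simoncelli(2000)]{wainwright} M. J. Wainwright and E. P. Simoncelli. Scale mixtures of Gaussians and the statistics of natural images. In \emph{Advances in Neural Information Processing Systems 12}, 2000.
\bibitem[Zarka et~al.(2021)]{zarka} J. Zarka, F. Guth, and S. Mallat. Separation and concentration in deep networks. In \emph{ICLR}, 2021. arXiv:2012.10424.
\end{thebibliography}

\appendix

\section{Proofs of Theorem \ref{th:suff} and Proposition \ref{prop:spread}}
\label{app:frames}

Let $P_N$ be the orthogonal projector of $L^2$ on $V_N$. For a tight frame, $\sum_mf_m(s)f_m(t)$ is the kernel of $P_N$. On the cube it equals $N^D\sum_q1_q(s)1_q(t)-1$, where $q$ runs over pixels. Let $c_0$ be the integral of $-\log|s-t|$ over pairs of points of the cube. The same integral over $q\times q$ is $N^{-2D}(\log N+c_0)$. Hence (\ref{norm}) gives $\sum_m\|f_m\|^2=(\log N+c_0)-c_0$, which is (\ref{energy}).

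For a real or complex $u\in L^2$, let $T_uf(g)=\lb f,u\circ g^{-1}\rb=\lb f_{g^{-1}},u\rb$. We use the Calder\'on identities
\begin{equation}
\label{calderon}
\int|\lb f_g,u\rb|^2\,d\lambda(g)=\|f\|^2\,\|u\|_2^2=\int|T_uf(g)|^2\,d\mu(g) .
\end{equation}
The first follows from the Plancherel formula in $b$, because $\iint|\hat f(aR^T\omega)|^2\,a^{-1}da\,dR=\|f\|^2$ for $\omega\neq0$. The second follows because $g\mapsto g^{-1}$ exchanges $\lambda$ and $\mu$. By density, they define $T_uf\in L^2(\mu)$ for all $f\in\HH$, and $T_u(f_h)(g)=T_uf(h^{-1}g)$. We shall also use, in any $L^2$ space,
\begin{equation}
\label{squares}
\int\big||A|^2-|B|^2\big|\leq\|A-B\|_{L^2}\,\big(\|A\|_{L^2}+\|B\|_{L^2}\big).
\end{equation}

With $L=\log N$, define the subsets of $G$
\[
\Omega_N=\{1/N\leq a\leq1,\ b\in[0,1]^D\},\qquad \Omega_N'=\{L/N\leq a\leq L^{-2},\ b\in[L^{-1},1-L^{-1}]^D\}.
\]
For large $N$ we have $\Omega_N'\subset\Omega_N$, $\lambda(\Omega_N)=L$ and $\lambda(\Omega_N')=(1-o(1))L$.

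\paragraph{Proof of Theorem \ref{th:suff}}
Suppose first that $\psi$ is smooth, with compact support and zero integral. For large $N$ and $g\in\Omega_N'$, $\psi_g$ is supported in the cube, so $P_N\psi_g$ is its average on each pixel. The filter $(P_N\psi_g-\psi_g)_{g^{-1}}$ has zero integral, is supported in a fixed ball, and is bounded by $O(1/L)$. By (\ref{norm}),
\begin{equation}
\label{pixel}
\|P_N\psi_g-\psi_g\|=O(1/L)\quad\mbox{uniformly on }\Omega_N' .
\end{equation}
The operator $S=\int_{\Omega_N'}(P_N\psi_g)\otimes(P_N\psi_g)\,d\lambda(g)$ satisfies $0\leq S\leq\Id$ on $V_N$, by (\ref{calderon}). The integrand is continuous on a compact set, with values in a finite-dimensional space. By Carath\'eodory's theorem, $S$ is thus a finite sum $\sum_mf_m\otimes f_m$, with $f_m=\sqrt{w_m}\,P_N\psi_{g_m}$, $g_m\in\Omega_N'$ and $\sum_mw_m=\lambda(\Omega_N')$. We complete these atoms into a tight frame by diagonalizing $\Id-S$. By (\ref{pixel}), the first atoms have a total variance $(1-o(1))L$. By (\ref{energy}), the added atoms have a total weight $o(1)$. This proves (\ref{wavelet}). A general $\psi$ is obtained by density and a diagonal argument.

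Since $|m_c(f)-m_c(f')|\leq\|f-f'\|$, the functions $\sigma_B^2$ and $\sigma_W^2$ are Lipschitz on the unit sphere. They are also invariant by $G$ and homogeneous of degree $2$. Hence (\ref{wavelet}) gives $\sum_mp_m\sigma_B^2(\bar f_m)\to\sigma_B^2(\psi)$, and likewise for $\sigma_W^2$, so $J(F_N)\to J(\psi)$. Summing $\sigma_B^2(f_m)\leq J_*\sigma_W^2(f_m)$ proves $J(F)\leq J_*$ for any frame. Taking $J(\psi)$ close to $J_*$ ends the proof.

The supremum is the same over frames with equal $L^2$ norms, which are those used by \citet{zarka}. Indeed, let $d=\dim V_N$ and $\tau=d/p$ for a large integer $p$. Replace each $f_m$ by $\lfloor\|f_m\|_2^2/\tau\rfloor-d$ parallel vectors of squared norm $\tau$. The missing part of the identity is a positive operator of trace $k\tau$, where $k\geq d$ is an integer bounded independently of $p$. By the Schur--Horn theorem, it is a sum of $k$ positive rank-one operators of trace $\tau$. The ratio of the resulting frame tends to $J(F)$ when $p\to\infty$.

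\paragraph{Proof of Proposition \ref{prop:spread}}
We first show that the wavelets $\tilde f_m=\|f_m\|\,\psi^m_{g_m}$ satisfy the tight frame identity at most positions and scales.

\begin{lemma}
\label{lem:parseval}
If (\ref{wavelet}) holds then for any complex $u\in L^2$,
\[
\frac1{\log N}\int_G\Big|a^{-D}\sum_m|T_u\tilde f_m(g)|^2-\|u\|_2^2\,1_{\Omega_N}(g)\Big|\,d\lambda(g)\longrightarrow0 .
\]
\end{lemma}

We may suppose that $\|u\|_2=1$. By (\ref{calderon}) and (\ref{squares}), replacing $\tilde f_m$ by $f_m$ changes the integral by at most $2L^{1/2}(\sum_m\|f_m-\tilde f_m\|^2)^{1/2}=o(L)$. With $u^g=a^{-D/2}u\circ g^{-1}$, the tight frame property gives
\[
e_N(g):=a^{-D}\sum_m|T_uf_m(g)|^2=\|P_Nu^g\|_2^2,\quad\mbox{and}\quad\int e_N\,d\lambda=L .
\]
We claim that $e_N\to1$ uniformly on $\Omega_N'$. If $u\in C_c^\infty$, then $u^g$ is supported in the cube, is at distance $O(1/L)$ in $L^2$ from its pixel averages, and has an integral $O(a^{D/2})$. The general case follows by density, since $P_N$ is a contraction. Thus $\int_{\Omega_N'}|e_N-1|\,d\lambda=o(L)$. Since $e_N\geq0$ has mass $L$, its mass outside $\Omega_N'$ is $o(L)$. This proves the lemma.

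Fix $u$ with $\|u\|_2=1$. Draw $m$ with probability $p_m$, then $h\in G$ with law $|T_u\psi^m|^2d\mu$. The law of $g=g_mh$ is $L^{-1}\sum_m|T_u\tilde f_m|^2d\mu$. By the lemma, its total variation distance to $L^{-1}1_{\Omega_N}d\lambda$ tends to $0$. The proposition thus holds for the position $b$ and scale $a$ of $g$, and $a\to0$ in probability. The set $T_u\Psi$ is compact in $L^2(\mu)$, so the laws of $h$ are tight. Since $g_m=gh^{-1}$, both $\log a_m-\log a$ and $(b_m-b)/a$ are bounded in probability, which proves the proposition.

\section{Conditional Variances and Proof of Proposition \ref{prop:nec}}
\label{app:objects}

By (\ref{calderon}), the map which sends $f$ to the function $(g,\phi)\mapsto T_\phi f(g)$ is an isometry from $\HH$ to $L^2(\mu\otimes\nu)$. Hence $Q(f)=\sum_iT_{\phi_i}f(g_i)^2$ is defined almost surely, with mean $\|f\|^2$, and $\lb x,f\rb=\sum_i\xi_iT_{\phi_i}f(g_i)$ converges in mean square. Replacing $f$ by $f_h$ amounts to replacing $\Pi$ by $h^{-1}\Pi$, so the class is invariant. We write $Q(f,f')$ for the bilinear form associated to $Q$.

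The first lemma reduces arbitrary objects to smooth ones with bounded weights, uniformly in $f$.

\begin{lemma}
\label{lem:approx}
For any $\epsilon>0$, there are finitely many $u_j\in C_c^\infty$ and bounded measurable $Y_j\geq0$ such that
\[
Q_\epsilon(f)=\sum_j\int T_{u_j}f(g)^2\ Y_j(g^{-1}\Pi)\,d\mu(g)
\]
satisfies $\E|Q(f)-Q_\epsilon(f)|\leq\epsilon\|f\|^2$ for all $f\in\HH$.
\end{lemma}

\begin{proof}
We make three modifications of $Q(f)$, each with a mean absolute error at most $\epsilon\|f\|^2/3$.

First, approximate the map $\phi\mapsto\phi$ in $L^2(\nu;L^2)$ by a simple function $\sum_ju_j1_{S_j}(\phi)$, where $u_j\in C_c^\infty$ and the $S_j$ are disjoint sets of finite measure. By (\ref{calderon}) and (\ref{squares}), if this approximation is precise enough we can replace $Q(f)$ by $\sum_j\sum_{i:\phi_i\in S_j}T_{u_j}f(g_i)^2$.

Second, observe that $T_uf(gh)=T_{u\circ h^{-1}}f(g)$, and that $u\circ h^{-1}\to u$ in $L^2$ when $h$ tends to the identity. By (\ref{calderon}) and (\ref{squares}) again, we can replace $T_{u_j}f(g_i)^2$ by $\mu(U)^{-1}\int_UT_{u_j}f(g_ih)^2d\mu(h)$, for a small compact neighborhood $U$ of the identity. By left invariance of $\mu$, the sum over $i$ and $j$ then has the required form, with
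\[
Y_j(\Pi)=\mu(U)^{-1}\,\#\{i:\ g_i\in U^{-1},\ \phi_i\in S_j\}.
\]

Third, $Y_j(\Pi)$ is integrable. Replacing $Y_j$ by $\min(Y_j,M)$ produces a mean error $\|f\|^2\sum_j\|u_j\|_2^2\,\E(Y_j(\Pi)-M)_+$, which is small enough for large $M$.
\end{proof}

We say that a bounded sequence $f_k$ is \emph{diffuse} if $\sup_g|(f_k,\eta_g)|\to0$ for all $\eta\in\HH$. It is enough to check this for one $\eta\neq0$. Indeed, the set of $\eta$ for which it holds is a closed subspace invariant by $G$, and the orbit of any $\eta\neq0$ spans a dense subspace. To see the last point, suppose that $f$ is orthogonal to the orbit. Then $|\hat f(\omega)|^2|\hat\eta(aR^T\omega)|^2=0$ almost everywhere, and integrating in $a$ and $R$ gives $\hat f=0$.

\begin{lemma}
\label{lem:Q}
For an object class or the Gaussian class:
\begin{itemize}
\item[(a)] The variables $Q(f)$ for $\|f\|\leq2$ are uniformly integrable.
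\item[(b)] If $f_k$ is diffuse and $\|f_k\|=1$, then $\E|Q(f_k)-1|\to0$.
\item[(c)] If $r_k\to0$ weakly in $\HH$, then $\E|Q(\psi,r_k)|\to0$ for all $\psi\in\HH$, and $\Cov(Y(\Pi),Q(r_k))\to0$ for all bounded measurable $Y$.
\end{itemize}
\end{lemma}

\begin{proof}
The Gaussian case is immediate. For an object class, (\ref{calderon}) bounds $Q_\epsilon(f)$ by a deterministic multiple of $\|f\|^2$, so (a) follows from Lemma \ref{lem:approx}.

Since $u_j\in C_c^\infty$, the linear form $f\mapsto\lb f,u_j\rb$ is continuous on $\HH$. Thus $T_{u_j}f(g)=(f,\eta^j_g)$ for some $\eta^j\in\HH$.

For (b), by Lemma \ref{lem:approx} it suffices to show that the variance of each term of $Q_\epsilon(f_k)$ tends to $0$. We argue as in the ergodic theorem of \citet{blum}. The function $w_k=(T_{u_j}f_k)^2$ has a fixed integral, and $\|w_k\|_\infty\to0$. The covariance $c(h)=\Cov(Y_j(\Pi),Y_j(h^{-1}\Pi))$ is bounded, and for any $\delta>0$ we have $|c|\leq\delta$ outside a compact set $U_\delta$. The variance is
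\[
\iint w_k(g)\,w_k(g')\,c(g^{-1}g')\,d\mu(g)\,d\mu(g')\leq\delta\,\|w_k\|_1^2+\|c\|_\infty\,\mu(U_\delta)\,\|w_k\|_1\|w_k\|_\infty .
\]
Letting $k\to\infty$ and then $\delta\to0$ proves (b).

For (c), by Lemma \ref{lem:approx} and polarization we may again replace $Q$ by $Q_\epsilon$. The functions $T_{u_j}r_k$ are bounded in $L^2(\mu)$ and in $L^\infty$, and tend to $0$ pointwise. They thus tend to $0$ in $L^2$ on compact sets. It follows that $\int|T_{u_j}\psi|\,|T_{u_j}r_k|\,d\mu\to0$, which gives the first claim. Moreover
\[
\Cov(Y(\Pi),Q_\epsilon(r_k))=\sum_j\int T_{u_j}r_k(g)^2\,\Cov\big(Y(\Pi),Y_j(g^{-1}\Pi)\big)\,d\mu(g)\longrightarrow0 ,
\]
because the covariance in the integral is bounded and vanishes at infinity.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:nec}}
If $J(F)\geq\delta$, then (\ref{mean}) gives $\sum_mp_m\sigma_B^2(\bar f_m)\geq\delta/3$. Since $\sigma_B^2(\bar f_m)\leq1$, the atoms with $\sigma_B^2(\bar f_m)\geq\delta/6$ have a total weight at least $\delta/6$. It remains to see that $\sup_g|(f,\eta_g)|$ has a positive lower bound over unit $f$ with $\sigma_B^2(f)\geq\delta/6$. Otherwise there is a diffuse sequence $f_k$ of such filters. Lemma \ref{lem:Q}(b) gives $m_c(f_k)\to\sqrt{2/\pi}$ for all $c$, so $\sigma_B^2(f_k)\to0$, a contradiction.

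\section{Proofs of Theorems \ref{th:two} and \ref{th:dense}}
\label{app:main}

Both theorems are reduced to a compactness property of single filters.

\begin{lemma}
\label{lem:rigid}
Let $\Lambda$ be a bounded continuous function on the unit sphere of $\HH$, invariant by $G$, with supremum $\Lambda_*$. Suppose that every maximizing sequence has a subsequence which converges after each term is moved by an element of $G$. Then there is a non-empty compact set $\Psi$ of maximizers whose orbit $G\Psi$ is dense in the set of all maximizers. For any such $\Psi$, property (\ref{wavelet}) is equivalent to $\sum_mp_m\Lambda(\bar f_m)\to\Lambda_*$.
\end{lemma}

\begin{proof}
The set of maximizers is non-empty and closed, and it is totally bounded for the pseudo-distance $\inf_g\|f-f'_g\|$. Choose finite sets $A_k$ of maximizers so that each maximizer is at distance less than $2^{-k}$ from $GA_k$. Moving the points of each $A_{k+1}$ in turn, we can suppose that they lie within $2^{-k}$ of $A_k$. The union of the $A_k$ is then totally bounded, and its closure is a suitable $\Psi$.

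For unit vectors, $\Lambda(f_k)\to\Lambda_*$ if and only if $\dist(f_k,G\Psi)\to0$. The direct implication follows from the hypothesis. The converse follows from invariance, continuity and the compactness of $\Psi$. The functions $\Lambda_*-\Lambda$ and $\dist(\cdot,G\Psi)^2$ are bounded and non-negative. By Markov's inequality, the average of one tends to $0$ if and only if the average of the other does.
\end{proof}

If a sequence $f_k$ of unit vectors is not diffuse, then along a subsequence $|(f_k,\eta_{g_k})|$ stays away from $0$, for some $\eta$ and $g_k$. After moving $f_k$ by $g_k^{-1}$ and extracting a weak limit, we can write
\begin{equation}
\label{split}
f_k=\psi+r_k,\qquad r_k\to0\mbox{ weakly},\qquad\beta=\|\psi\|^2>0,\qquad\|r_k\|^2\to\beta'=1-\beta .
\end{equation}
The sequence converges if $\beta'=0$.

\paragraph{Proof of Theorem \ref{th:two}}
Let $Q$ be the conditional variance of $x_1$, and let $s(f)=\E\sqrt{Q(f)}$, which is homogeneous of degree $1$. For a unit filter, (\ref{mean}) gives
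\begin{equation}
\label{Js}
J(f)=\frac{(1-s(f))^2}{2\,(\pi-1-s(f)^2)} ,
\end{equation}
which is strictly decreasing in $s(f)\in[0,1]$. Since $x_1$ is not Gaussian, some $Q(f)$ is not almost surely constant. Jensen's inequality gives $s_*=\inf_{\|f\|=1}s(f)<1$, so $J_*>0$.

Let $f_k$ be a maximizing sequence, so that $s(f_k)\to s_*$. It is not diffuse, because Lemma \ref{lem:Q}(b) would give $s(f_k)\to1$. We can thus assume (\ref{split}). Suppose that $\beta'>0$. Let $A=\sqrt{Q(\psi)}$, $B_k=\sqrt{Q(r_k)}$ and $Z_k=(A^2+B_k^2)^{1/2}$. By Lemma \ref{lem:Q}(c), $\E|Q(f_k)-Z_k^2|\to0$, and hence $\E Z_k\to s_*$. Define
\[
S_k=\sqrt\beta\,A+\sqrt{\beta'}\,B_k\quad\mbox{and}\quad\Delta_k=\sqrt{\beta'}\,A-\sqrt\beta\,B_k ,
\]
so that $Z_k^2=S_k^2+\Delta_k^2$. The definition of $s_*$ implies
\[
\E S_k\geq s_*\big(\beta+\sqrt{\beta'}\,\|r_k\|\big)\longrightarrow s_* .
\]
Since $0\leq S_k\leq Z_k$, we get $\E(Z_k-S_k)\to0$. By the Cauchy--Schwarz inequality,
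\[
(\E|\Delta_k|)^2\leq\E(Z_k-S_k)\ \E(Z_k+S_k)\longrightarrow0 .
\]
Therefore $\beta'Q(\psi)-\beta Q(r_k)=\Delta_k(\sqrt{\beta'}A+\sqrt\beta B_k)$ tends to $0$ in probability, and in $L^1$ by Lemma \ref{lem:Q}(a). For any bounded $Y$, Lemma \ref{lem:Q}(c) now gives
\[
\beta'\,\Cov(Y(\Pi),Q(\psi))=\lim_k\beta\,\Cov(Y(\Pi),Q(r_k))=0 .
\]
Hence $Q(\psi)=\beta$ almost surely, and $Q(r_k)\to\beta'$ in $L^1$. It follows that $\E Z_k\to1$, which contradicts $s_*<1$. So $\beta'=0$, and Lemma \ref{lem:rigid} applies to $\Lambda=J$.

For any tight frame,
\[
J_*-J(F)=\frac{\sum_mp_m\,\sigma_W^2(\bar f_m)\,\big(J_*-J(\bar f_m)\big)}{\sum_mp_m\,\sigma_W^2(\bar f_m)} .
\]
By (\ref{mean}), this is within constant factors of $J_*-\sum_mp_mJ(\bar f_m)$. By Theorem \ref{th:suff}, asymptotic optimality means $J(F_N)\to J_*$. Lemma \ref{lem:rigid} ends the proof.

\paragraph{Proof of Theorem \ref{th:dense}}
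Conditioning on $\Pi$ gives $\gamma_c(f)=3\Var Q_c(f)$ and $\E\lb x_c,f\rb^6=15\,\E\,Q_c(f)^3$. The variables $Q_c(f,f')$ are thus bounded in $L^3$ for bounded $f$ and $f'$, so their convergence in $L^1$ implies their convergence in $L^2$. Since $\E|Q_c(f)-Q_c(f')|\leq\|f-f'\|(\|f\|+\|f'\|)$, the function $K$ is bounded and continuous on the unit sphere.

We first expand the ratio. For a unit $f$, the conditional variance of the superposition of order $n$ is $1+X$, where $X$ is the average of $n$ independent copies of $Q_c(f)-1$. The Marcinkiewicz--Zygmund inequality gives $\E|X|^3=O(n^{-3/2})$, uniformly in $f$. Since $\E X=0$,
\[
1-\E\sqrt{1+X}=\frac12\,\E\frac{X^2}{(1+\sqrt{1+X})^2}=\frac{\E X^2}8+O(\E|X|^3)=\frac{\gamma_c(f)}{24\,n}+O(n^{-3/2}) .
\]
We used $|(1+\sqrt{1+X})^{-2}-1/4|\leq|X|$ for $X\geq-1$. By (\ref{mean}),
\[
\sigma_B^2(f)=\frac2\pi\,\frac{K(f)}{576\,n^2}+O(n^{-5/2})\quad\mbox{and}\quad\sigma_W^2(f)=1-\frac2\pi+O(n^{-1}) .
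\]
Uniformly over $N$ and over all tight frames, we obtain
\begin{equation}
\label{expand}
288\,(\pi-2)\,n^2J(F)=\sum_mp_mK(\bar f_m)+O(n^{-1/2}) .
\end{equation}
The sum is at most $K_*$. For the frames of Theorem \ref{th:suff} generated by $\psi$, it tends to $K(\psi)$. This proves the limit of $n_N^2\sup_FJ(F)$, and shows that asymptotic optimality is equivalent to $\sum_mp_mK(\bar f_m)\to K_*$.

It remains to verify the hypothesis of Lemma \ref{lem:rigid} for $\Lambda=K$. A maximizing sequence is not diffuse, because Lemma \ref{lem:Q}(b) would give $\gamma_c(f_k)\to0$ for all $c$. Assume (\ref{split}). By Lemma \ref{lem:Q}(c), $Q_c(\psi,r_k)\to0$ in $L^2$. Also $\Cov(Q_c(\psi),Q_c(r_k))\to0$, as seen by approximating $Q_c(\psi)$ in $L^2$ by bounded variables. Hence
\[
\gamma_c(f_k)=\gamma_c(\psi)+\gamma_c(r_k)+o(1) .
\]
Now $\sqrt K$ is a seminorm of the vector $(\gamma_c)_c$, and is homogeneous of degree $4$ in $f$. Therefore $\sqrt{K_*}\leq\sqrt{K_*}\,(\beta^2+\beta'^2)$. Since $K_*>0$, $\beta>0$ and $\beta+\beta'=1$, this forces $\beta'=0$.

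\paragraph{Other criteria}
The criterion $\Tr\Sigma_B/\log N$ is obtained by replacing $\sigma_W^2(f)$ by $\|f\|^2$. The responses have symmetric laws, so a ReLU on the pair $(f,-f)$ replaces $\sigma_B^2(f)$ by $\sigma_B^2(f)/2$ and $\sigma_W^2(f)$ by $\|f\|^2-\Ave_cm_c(f)^2/2$. In these two cases (\ref{Js}) becomes $(1-s)^2/(2\pi)$ and $(1-s)^2/(2(2\pi-1-s^2))$, which are still strictly decreasing. The bounds in (\ref{mean}) still hold, and only the constant changes in (\ref{expand}). Finally, the sparsity cost equals $\sqrt{2/\pi}\sum_mp_ms(\bar f_m)$, and Lemma \ref{lem:rigid} applies to $\Lambda=-s$.

\section{Proof of Theorem \ref{th:cauchy}}
\label{app:cauchy}

Let $v$ be a primitive of $f$, so that $\|f\|^2=\int_0^\infty\omega\,|\hat v(\omega)|^2d\omega$. Define
\[
I_q(f)=\iint_{s<t}\frac{|v(t)-v(s)|^q}{(t-s)^2}\,ds\,dt .
\]
For the interval class of density $\theta$, $Q(f)$ is a Poisson sum, whose cumulant of order $k$ is $\theta^{1-k}I_{2k}(f)$. The Besov embedding $\dot B^{1/2}_{2,2}(\R)\subset\dot B^{1/q}_{q,q}(\R)$ states that $I_q(f)\leq C_q\|f\|^q$ for $2\leq q<\infty$ \citep{triebel}. The moment condition of Theorem \ref{th:dense} thus holds. Moreover $\gamma_c(f)=3I_4(f)/\theta_c$, so $K$ is a positive multiple of $I_4^2$. We have to maximize $I_4$.

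The identity of the next lemma is the case $p=4$ of the Schatten norm identities of \citet{janson}. We prove it in the form needed here, for real functions on the line.

\begin{lemma}
\label{lem:hankel}
Let $\Gamma$ be the operator of kernel $\hat v(y+y')$ on $L^2(0,\infty)$. Then $\Tr\Gamma^*\Gamma=\|f\|^2$ and
\begin{equation}
\label{hankel}
I_4(f)=\frac3{2\pi^2}\,\Tr(\Gamma^*\Gamma)^2\leq\frac3{2\pi^2}\,\|f\|^4 .
\end{equation}
For a unit $f$, equality holds if and only if $f=\psi^\alpha_g$ for some $\alpha$ and $g$.
\end{lemma}

\begin{proof}
We have $\iint|\hat v(y+y')|^2dy\,dy'=\int_0^\infty\omega|\hat v(\omega)|^2d\omega$, which is the first claim. Both sides of the identity in (\ref{hankel}) are continuous on $\HH$, so we may suppose $v\in C_c^\infty$. Writing $t=s+a$ and integrating in $s$ gives
\[
I_4(f)=\frac1{(2\pi)^3}\int\prod_{j=1}^4\hat v(\omega_j)\,\bigg(\int_0^\infty\prod_{j=1}^4(e^{ia\omega_j}-1)\,\frac{da}{a^2}\bigg)\,d\omega_1\,d\omega_2\,d\omega_3 ,
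\]
where $\omega_1+\dots+\omega_4=0$. Under this constraint,
\[
\prod_{j=1}^4(e^{ia\omega_j}-1)=2\sum_{j=1}^4\big(1-\cos a\omega_j\big)-2\sum_{j=2}^4\big(1-\cos a(\omega_1+\omega_j)\big).
\]
Since $\int_0^\infty(1-\cos a\omega)\,a^{-2}da=\pi|\omega|/2$, the inner integral is
\[
\pi\Big(\sum_{j=1}^4|\omega_j|-\sum_{j=2}^4|\omega_1+\omega_j|\Big).
\]
It is $0$ if three frequencies have the same sign, and $2\pi\min_j|\omega_j|$ for each of the six sign patterns with two positive frequencies. As $v$ is real,
\[
I_4(f)=\frac3{2\pi^2}\int\min_j\omega_j\ \hat v(\omega_1)\,\hat v(\omega_2)\,\overline{\hat v(\omega_3)}\,\overline{\hat v(\omega_4)}\,d\omega_1\,d\omega_2\,d\omega_3 ,
\]
where now all $\omega_j$ are positive and $\omega_1+\omega_2=\omega_3+\omega_4$. On the other hand,
\[
\Tr(\Gamma^*\Gamma)^2=\int_{(0,\infty)^4}\hat v(y_1+y_2)\,\overline{\hat v(y_2+y_3)}\,\hat v(y_3+y_4)\,\overline{\hat v(y_4+y_1)}\,dy .
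\]
Use the variables $\omega_1=y_1+y_2$, $\omega_3=y_2+y_3$, $\omega_2=y_3+y_4$ and $y_2$, with Jacobian $1$. The variable $y_2$ ranges from $\max(0,\omega_3-\omega_2)$ to $\min(\omega_1,\omega_3)$, an interval of length $\min_j\omega_j$. This proves the identity.

The inequality is $\Tr(\Gamma^*\Gamma)^2\leq(\Tr\Gamma^*\Gamma)^2$, with equality for $f\neq0$ if and only if $\Gamma$ has rank one. Such operators are given by Kronecker's theorem, whose argument we recall. The range of $\Gamma$ is invariant by the backward shifts. If it is spanned by $e$, then $e(\cdot+r)=c(r)\,e$, where $c$ is continuous and multiplicative with $c(0)=1$. Hence $e$ is an exponential, which decays because $e\in L^2$. The kernel is symmetric, so $\hat v(\omega)$ is a complex multiple of $e^{-(a+ib)\omega}$ for $\omega>0$, with $a>0$. Conversely, these kernels have rank one. Since $\hat f=i\omega\hat v$, the corresponding unit filters are the $a^{-1}\psi^\alpha((t-b)/a)$.
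\end{proof}

The first claim of the theorem follows from the proof of Theorem \ref{th:dense}, since Lemma \ref{lem:rigid} allows the choice $\Psi=\{\psi^\alpha\}_\alpha$.

We now prove (\ref{micro}). A reflection maps $\psi^\alpha$ to $\psi^{-\alpha}$, so we may suppose that the $g_m$ include no reflection. We identify $(b,a)$ with $z=b+ia$, and set $\zeta=(z-i)/(z+i)$, which belongs to the unit disc. Let $\hat u(\omega)$ be a polynomial multiplied by $e^{-\omega}1_{\omega>0}$. Then
\[
\chi_u(z):=|\lb\psi^\alpha_z,u\rb|^2=\frac{a^2}{\pi^2}\,\Big|\int_0^\infty\omega\,e^{iz\omega}\,\hat u(\omega)\,d\omega\Big|^2
\]
does not depend on $\alpha$. Since $\int_0^\infty\omega^{j+1}e^{(iz-1)\omega}d\omega=(j+1)!\,(1-iz)^{-j-2}$, the functions $\chi_u$ are exactly the functions
\[
\chi_0(z)\,|P(\zeta)|^2\quad\mbox{with}\quad\chi_0(z)=\frac{a^2}{|z+i|^4},
\]
where $P$ is a complex polynomial. The Plancherel formula gives $\iint\chi_u\,a^{-1}db\,da=\|u\|_2^2$. For $g=(b,a)$,
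\[
|T_u\tilde f_m(g)|^2=\|f_m\|^2\,\chi_u\Big(\frac{b_m-b}a,\frac{a_m}a\Big).
\]
Lemma \ref{lem:parseval} thus proves (\ref{micro}) for each $\chi_u$, including $\chi_0$, and hence for their real linear combinations.

By polarization and the Stone--Weierstrass theorem, real linear combinations of the $|P(\zeta)|^2$ are dense among real continuous functions on the closed disc. If $\chi$ is real and continuous with compact support, then $\chi/\chi_0$ extends continuously by $0$ to the boundary. For any $\epsilon>0$, there is therefore a linear combination $\chi'$ of the $\chi_u$ with $|\chi-\chi'|\leq\epsilon\chi_0$. Applying (\ref{micro}) to $\chi'$ and $\chi_0$ shows that the upper limit of the left side for $\chi$ is at most $2\epsilon\iint\chi_0\,a^{-1}db\,da$. Letting $\epsilon\to0$ ends the proof.

\section{Proof of Proposition \ref{prop:disc}}
\label{app:disc}

We identify $\R^2$ with $\mathbb C$. Any $f\in\HH$ can be written $f=-\Delta v$, with $\|f\|^2=2\pi\int|\nabla v|^2$. Let $\tau(z)=1/(z-1)$. The Dirichlet integral is conformally invariant, so $\tau_*f=-\Delta(v\circ\tau^{-1})$ defines an isometry of $\HH$.

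We show that $J(\tau_*f)=J(f)$. Points have zero capacity, so by density we may suppose $v\in C_c^\infty(\mathbb C\setminus\{1\})$. For a disc $B$ we then have $\int_B\tau_*f=\int_{\tau^{-1}B}f$. For almost every $B$, the set $\tau^{-1}B$ is a disc $B'$ or its complement. Since $f$ has zero integral, $\int_B\tau_*f=\pm\int_{B'}f$. The map $B\mapsto B'$ preserves the measure $r^{-3}db\,dr$. This is clear for translations and reflections. The inversion in the unit circle maps $(b,r)$ to $(b/q,r/|q|)$ with $q=|b|^2-r^2$, and its Jacobian has absolute value $|q|^{-3}$. The discs form a Poisson process, so $Q(\tau_*f)$ and $Q(f)$ have the same law.

Let $\psi=-\Delta v$ be a unit maximizer, given by Theorem \ref{th:two}. If it is radial about no point, we keep it. Otherwise we translate it so that it is radial about $0$. Then $\nabla v$ is almost everywhere orthogonal to the vector field $X(z)=iz$. Suppose that the maximizer $\tau_*\psi$ is radial about some $z_0$. Then $\nabla v$ is also orthogonal to
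\[
X'(z)=i\,\frac{\tau(z)-z_0}{\tau'(z)}=-i\,\big((z-1)-z_0(z-1)^2\big).
\]
The meromorphic function $X'/X$ vanishes at $1$ and is not identically zero. It is thus not constant, and takes real values only on a null set. The two fields are linearly independent almost everywhere, so $\nabla v=0$, which contradicts $\|\psi\|=1$. Hence $\tau_*\psi$ is radial about no point. Theorem \ref{th:suff} provides asymptotically optimal frames generated by this maximizer.

\end{document}
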